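# A Short Proof of the Convergence Rate of Fictitious Play in Opinion Formation Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the opinion formation game with random payoffs of Fotakis, Kandiros, Kontonis and Skoulakis, in which each of $n$ agents hears one random neighbor per round. Their main theorem bounds the expected $\ell_\infty$ distance of fictitious play from equilibrium after $t$ rounds by $O(\sqrt{\log n}\,(\log t)^2/t^{\min(1/2,\rho)})$, where $\rho$ is the smallest self confidence of an agent.

We prove this theorem in about a page, using only the convexity of $\cosh$ and $\exp$. The proof follows a single number, which grows by a factor of at most $e^{\theta^2/t}$ in round $t$, for a free parameter $\theta$. It invokes no concentration inequality, forms no matrix products and has no case analysis. It also replaces $(\log t)^2$ by $\sqrt{\log t}$, and we show that this power of the logarithm is optimal.

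## 1 Introduction

### 1.1 Friedkin-Johnsen Model and Opinion Formation Games

The model of Friedkin and Johnsen [FJ90] places $n$ agents on the nodes of a graph. Agent $i$ has an internal opinion $s_i\in[0,1]$ and a self confidence $\alpha_i\in[0,1]$. She gives weights $p_{ij}\ge 0$ to her neighbors $j\in N_i$, with $\sum_j p_{ij}=1$. In the associated game [BKO11] she announces an opinion $x_i\in[0,1]$ and pays

$$(1-\alpha_i)\sum_j p_{ij}(x_i-x_j)^2+\alpha_i(x_i-s_i)^2. \tag{1}$$

Minimizing this quadratic shows that $x^*\in[0,1]^n$ is an equilibrium exactly when

$$x_i^*=\alpha_i s_i+(1-\alpha_i)\sum_j p_{ij}x_j^*\qquad\text{for all } i. \tag{2}$$

### 1.2 Opinion Formation Games with Random Payoffs

Fotakis, Kandiros, Kontonis and Skoulakis [FKKS18] introduced a version in which an agent pays for her disagreement with just one neighbor.

**Definition 1.** *In the game with random payoffs $I=(P,s,\alpha)$, where $P=(p_{ij})$, agent $i$ meets neighbor $j$ with probability $p_{ij}$ and then pays $(1-\alpha_i)(x_i-x_j)^2+\alpha_i(x_i-s_i)^2$.*

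The expected cost is (1), so the equilibria are again given by (2). The setting of [FKKS18] is $p_{ij}=1/|N_i|$ for $j\in N_i$, and our normalization of the costs is the one used in their Algorithm 1 and its analysis. General weights, as in the later version [FKKS23], require no extra work.

Under fictitious play, every agent responds optimally to all that she has heard so far.

---

**Algorithm 1** Fictitious Play

1. Start from any $x(0)\in[0,1]^n$.
2. In round $t\ge1$, agent $i$ draws a neighbor $W_i^t$ with $\mathbf P[W_i^t=j]=p_{ij}$, independently of all other draws.
3. She sets

$$x_i(t)=\operatorname*{argmin}_{x\in[0,1]}\sum_{\tau=1}^t\Big[(1-\alpha_i)\big(x-x_{W_i^\tau}(\tau-1)\big)^2+\alpha_i(x-s_i)^2\Big].$$

---

### 1.3 Our Results and Techniques

In Section 3 we prove the following bound.

**Theorem 1.** *Let $x^*\in[0,1]^n$ be an equilibrium of $I=(P,s,\alpha)$ and let $\rho=\min_i\alpha_i$. For every $t\ge1$, Algorithm 1 satisfies*

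$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{2\sqrt{\ln(2n)\,(2+\ln t)}}{t^{\min(1/2,\rho)}}.$$

Theorem 1 of [FKKS18] gives the bound $C\sqrt{\ln n}\,(\ln t)^2/t^{\min(1/2,\rho)}$. It is to be read for $n,t\ge2$, since otherwise it vanishes. In that range $\ln(2n)\le2\ln n$, $\;2+\ln t\le4\ln t$ and $\sqrt{\ln t}\le2(\ln t)^2$. Their theorem therefore follows for every instance, with $C=12$.

The idea is to multiply the error by $(t+1)^\gamma$, where $\gamma=\min(1/2,\rho)$. On this scale a round does two things.

- Because $\gamma\le\rho$, it replaces the error of each agent by a fixed weighted average of the previous errors and $0$.
- Because $\gamma\le1/2$, it adds centered noise of size at most $\sqrt{2/t}$.

Let $z(t)$ be the rescaled error, times a free parameter $\theta$. We measure it by $\max_i\mathbf E[\cosh z_i(t)]$, with the maximum *outside* the expectation. Averaging cannot increase this potential, so the graph drops out of the analysis. The noise multiplies the potential by at most $e^{\theta^2/t}$, and it remains to sum the harmonic series.

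Section 4, which is not needed for Theorem 1, shows that the remaining factor $\sqrt{\log t}$ cannot be reduced.

**Theorem 2.** *There is an instance with three agents, uniform weights and $\rho=1/2$ on which Algorithm 1 has $\mathbf E[\|x(t)-x^*\|_\infty]=\Omega\big(\sqrt{\ln t/t}\big)$.*

### 1.4 Related Work

The proof in [FKKS18] applies Hoeffding's inequality to every agent in every round and takes a union bound. An induction then dominates the error by a recursion involving the whole past. An appendix solves that recursion, with separate cases for $\rho\le1/2$ and $\rho>1/2$, and the high probability bound is finally converted to an expectation. As we recall it, the later version [FKKS23] follows the same plan and states the factor $(\log t)^{3/2}$. Theorem 1 implies that bound as well.

Equation (3) below is a linear stochastic approximation scheme, a viewpoint applied to Friedkin-Johnsen dynamics in [CDMB17]. It is also synchronous temporal difference learning with step size $1/t$ and state-dependent discounts. Two elementary approaches to such schemes are close to ours.

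The first separates out an averaged noise process. Wainwright [Wai19] bounds its moment generating function by induction, and passes to the true error through a sandwich inequality and further recursions. Chandak [Cha26] combines the averaged noise with auxiliary iterates and a drift inequality. Both handle nonlinear maps, but their main rates are stated for step sizes other than $1/t$. Our induction resembles Wainwright's, but it runs on the error itself, so no second stage is needed.

The second approach is the shortest we know of, and is presented in [CCF+26, Section 4]. It unrolls the error into a sum of matrix products, estimates those products, and applies the Azuma-Hoeffding inequality with a union bound. It can be adapted to step size $1/t$ to give a bound of the same order as ours. Our argument dispenses with the unrolling and the product estimates. From first principles, it is little longer than the proof of the Azuma-Hoeffding inequality alone.

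The ingredients are classical. The chord bound in Lemma 1 is the basic step of Hoeffding [Hoe63] and Azuma [Azu67]. Hyperbolic cosine potentials appear in Spencer's work [Spe77], and bounding an expected maximum by exponential moments is standard [BLM13, Section 2.5]. The order $\sqrt{\log t/t}$ at a critical parameter is familiar from urn models [Fre65]. Our contribution is the observation that, with this scaling and potential, the chord bound passes through the network at no cost.

## 2 Preliminaries

### 2.1 Notation

We write $\gamma=\min(1/2,\rho)$ and set $p_{ij}=0$ for $j\notin N_i$. Every random variable below takes finitely many values.

### 2.2 The Hyperbolic Cosine

The function $\cosh u=(e^u+e^{-u})/2$ is convex and satisfies

$$1\le\cosh u\le e^{u^2/2},\qquad e^{|u|}\le2\cosh u.$$

The bound by $e^{u^2/2}$ follows by comparing Taylor series, since $(2k)!\ge2^kk!$.

## 3 Fictitious Play Convergence Rate

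We first bound the effect of one step of averaging followed by noise.

**Lemma 1.** *Let $w_1,\dots,w_n\ge0$ be constants with $\sum_jw_j\le1$, and let $c>0$. Suppose that a random variable $Y$ and a random vector $Z$ satisfy $\mathbf E[Y\mid Z]=\sum_jw_jZ_j$ and $\big|Y-\mathbf E[Y\mid Z]\big|\le c$. Then*

$$\mathbf E[\cosh Y]\le e^{c^2/2}\max_j\mathbf E[\cosh Z_j].$$

*Proof.* Let $m=\sum_jw_jZ_j$. Given $Z$, the variable $Y$ lies in $[m-c,m+c]$ and its mean is the midpoint. On this interval $\cosh$ lies below its chord, so

$$\mathbf E[\cosh Y\mid Z]\le\frac{\cosh(m-c)+\cosh(m+c)}2=\cosh c\,\cosh m\le e^{c^2/2}\cosh m.$$

Next, $m$ is a convex combination of $Z_1,\dots,Z_n$ and $0$ with constant coefficients. By convexity, $\mathbf E[\cosh m]$ is at most the same combination of $\mathbf E[\cosh Z_1],\dots,\mathbf E[\cosh Z_n]$ and $1$. None of these numbers exceeds $\max_j\mathbf E[\cosh Z_j]$. ∎

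We now restate the main theorem and prove it.

**Theorem 1.** *Let $x^*\in[0,1]^n$ be an equilibrium of $I=(P,s,\alpha)$. For every $t\ge1$, Algorithm 1 satisfies*

$$\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{2\sqrt{\ln(2n)\,(2+\ln t)}}{t^{\gamma}}.$$

*Proof.* The minimizer in Algorithm 1 is $x_i(t)=\alpha_is_i+\frac{1-\alpha_i}t\sum_{\tau=1}^tx_{W_i^\tau}(\tau-1)\in[0,1]$. This is a running average, so for all $t\ge1$

$$x_i(t)=\Big(1-\frac1t\Big)x_i(t-1)+\frac{\alpha_is_i+(1-\alpha_i)\,x_{W_i^t}(t-1)}t. \tag{3}$$

Fix $\theta>0$ and define

$$z(t)=\theta\,(t+1)^\gamma\big(x(t)-x^*\big),\qquad\Phi(t)=\max_i\mathbf E[\cosh z_i(t)].$$

We apply Lemma 1 to $Y=z_i(t)$ and $Z=z(t-1)$. Conditioning on $Z$ is the same as conditioning on $x(t-1)$. From (3) and (2),

$$\mathbf E[Y\mid Z]=\Big(1+\frac1t\Big)^\gamma\bigg[\Big(1-\frac1t\Big)Z_i+\frac{1-\alpha_i}t\sum_jp_{ij}Z_j\bigg].$$

The coefficients are nonnegative constants, and their sum is $(1+\frac1t)^\gamma(1-\frac{\alpha_i}t)\le e^{(\gamma-\alpha_i)/t}\le1$. Given $Z$, the only random quantity in (3) is $x_{W_i^t}(t-1)\in[0,1]$. Since $(t+1)^\gamma\le\sqrt{2t}$, we get

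$$\big|Y-\mathbf E[Y\mid Z]\big|\le\frac{\theta(t+1)^\gamma}t\le\theta\sqrt{2/t}.$$

Lemma 1 therefore gives $\Phi(t)\le e^{\theta^2/t}\,\Phi(t-1)$. As $\Phi(0)\le\cosh\theta\le e^{\theta^2}$ and $\sum_{\tau=1}^t1/\tau\le1+\ln t$,

$$\Phi(t)\le e^{\theta^2(2+\ln t)}. \tag{4}$$

By Jensen's inequality,

$$e^{\mathbf E[\|z(t)\|_\infty]}\le\mathbf E\big[e^{\|z(t)\|_\infty}\big]\le\sum_i\mathbf E[2\cosh z_i(t)]\le2n\,\Phi(t).$$

Taking logarithms, using (4) and dividing by $\theta$, we obtain

$$(t+1)^\gamma\,\mathbf E\big[\|x(t)-x^*\|_\infty\big]\le\frac{\ln(2n)}\theta+\theta\,(2+\ln t).$$

This holds for every $\theta>0$. The choice $\theta=\sqrt{\ln(2n)/(2+\ln t)}$ proves the theorem. ∎

## 4 Lower Bound for Fictitious Play

When every self confidence equals $1/2$, the noise of round $t$ can add order $1/t$ to the second moment of the rescaled error, and these contributions accumulate. A triangle suffices to see this.

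**Theorem 2.** *On the triangle with uniform weights, $\alpha=(\frac12,\frac12,\frac12)$ and $s=(1,0,0)$, Algorithm 1 has $\mathbf E[\|x(t)-x^*\|_\infty]=\Omega\big(\sqrt{\ln t/t}\big)$ from any initial opinions.*

*Proof.* Solving (2) gives $x^*=(\frac35,\frac15,\frac15)$. Let $S(t)=\sum_i(x_i(t)-x_i^*)$ and $D(t)=x_1(t)-x_2(t)$. The columns of $P$ sum to $1$, so (3) and (2) give

$$\mathbf E[S(t)\mid x(t-1)]=\Big(1-\frac1{2t}\Big)S(t-1).$$

The three draws of round $t$ are independent. Hence the conditional variance of $S(t)$ is at least that of $x_3(t)$, which equals $D(t-1)^2/(16t^2)$. Since $(1-\frac1{2t})^2\ge1-\frac1t$,

$$t\,\mathbf E[S(t)^2]\ge(t-1)\,\mathbf E[S(t-1)^2]+\frac{\mathbf E[D(t-1)^2]}{16\,t}.$$

By Theorem 1, $\mathbf E[D(t)]\to2/5$, so $\mathbf E[D(t)^2]\ge1/8$ for all large $t$. Summing over the rounds gives $t\,\mathbf E[S(t)^2]=\Omega(\ln t)$.

It remains to pass from the second moment to the first. For $t\ge2$, take $\theta=1/\sqrt{\ln t}$ in the definition of $z$ and let

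$$U=\frac13\sum_iz_i(t)=\frac{S(t)}3\sqrt{\frac{t+1}{\ln t}}.$$

Then $\mathbf E[U^2]=\Omega(1)$. Convexity and (4) give $\mathbf E[U^4]\le24\,\mathbf E[\cosh U]\le24\,\Phi(t)\le24e^4$. Hölder's inequality $\mathbf E[U^2]\le\mathbf E[|U|]^{2/3}\,\mathbf E[U^4]^{1/3}$ now yields $\mathbf E[|U|]=\Omega(1)$. The theorem follows because $\|x(t)-x^*\|_\infty\ge|S(t)|/3=|U|\sqrt{\ln t/(t+1)}$. ∎

## References

[Azu67] Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

[BKO11] David Bindel, Jon Kleinberg, and Sigal Oren. How bad is forming your own opinion? In *FOCS*, pages 57–66, 2011.

[BLM13] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CCF+26] Yuxin Chen, Yuejie Chi, Jianqing Fan, Gen Li, Yuting Wei, and Yuling Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

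[CDMB17] Ge Chen, Xiaoming Duan, Wenjun Mei, and Francesco Bullo. Linear stochastic approximation algorithms and group consensus over random signed networks: A technical report with all proofs. arXiv:1708.06851, 2017.

[Cha26] Siddharth Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.

[FJ90] Noah E. Friedkin and Eugene C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15(3-4):193–206, 1990.

[FKKS18] Dimitris Fotakis, Vardis Kandiros, Vasilis Kontonis, and Stratis Skoulakis. Fictitious play in opinion formation games with random payoffs. Manuscript, June 15, 2018.

[FKKS23] Dimitris Fotakis, Vardis Kandiros, Vasilis Kontonis, and Stratis Skoulakis. Opinion dynamics with limited information. *Algorithmica*, 2023. Preliminary version in *WINE*, 2018.

[Fre65] David A. Freedman. Bernard Friedman's urn. *Annals of Mathematical Statistics*, 36(3):956–970, 1965.

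[Hoe63] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[Spe77] Joel Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23(1):68–74, 1977.

[Wai19] Martin J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for $Q$-learning. arXiv:1905.06265, 2019.
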